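\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\hQ}{\widehat Q_n}

\title{Minimax Estimation of Irregular Vol-of-Vol:\\ The Role of Data-Driven Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best window for estimating the integrated vol-of-vol depends on the spot vol-of-vol $\xi$, which is unknown and may be erratic. We construct an estimator whose overlapping windows are selected by the prices. Suppose that price and variance are continuous semimartingales, with a known bound on the variance and on both drifts. With $N$ returns per period and one preceding period of data, the mean squared error is at most a constant times the sum of $N^{-1/2}$ and the expected cost of the best windows chosen with hindsight. Leverage is unrestricted, and $\xi$ need not be smooth or bounded. Under the constraint $\int\xi^q\,dt\le1$, we show that the minimax rate is $N^{-1/4}$ for $q>3/2$ and $(\log N/N)^{(q-1)/(2q-1)}$ for $1\le q\le3/2$. One estimator attains all these rates. For $1<q<2$, the realized and Fourier estimators with deterministic tuning miss them by a power of $N$. Under i.i.d.\ sub-Gaussian microstructure noise, the minimax rates hold with $\sqrt N$ in place of $N$.
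\end{abstract}

\section{Introduction}

The quadratic variation of the spot variance $\nu$, or integrated vol-of-vol, measures how quickly risk changes. It is needed to calibrate stochastic volatility models and to measure the leverage effect, and it is linked to expected returns (Bollerslev et al., 2009).

Barndorff-Nielsen and Veraart (2009) estimated it by the realized variance of local estimates of $\nu$, known as the PSRV. Bias-corrected versions converge at the rate $N^{-1/4}$ (Vetter, 2015; A\"it-Sahalia and Jacod, 2014), and so does the Fourier estimator of Toscano et al.\ (2022). Hoffmann (2002) proved that this rate cannot be improved in a parametric model. Li et al.\ (2022) obtained the rate $N^{-1/8}$ under noise, and Liu (2026) found the minimax rates when the price has jumps of infinite variation. These results impose regularity on the coefficients of $\nu$. Typically, the spot vol-of-vol $\xi=d\langle\nu,\nu\rangle/dt$ is itself an It\^o semimartingale. Consistency is available more generally; see also Mykland and Zhang (2017).

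Toscano and Recchioni (2020) asked how the window should be chosen. From an exact bias calculation for the CIR process and a dimensional argument, they arrived at the local rule
\begin{equation}\label{rule}
W(t)=\frac{2\nu(t)}{\sqrt{N\xi(t)}}.
\end{equation}
They noted that its nonparametric version is hard to apply, because it requires $\xi(t)$. This leaves a basic question. Can an estimator do as well as if it knew the right window at every instant, without a model for $\xi$? The question matters most when $\xi$ has bursts, since no single window length is then suitable.

We answer it for continuous semimartingales with bounded variance and drifts, and we determine the resulting minimax rates. The estimator compares the accuracy of a forecast of the squared return with that of the same forecast delayed by one observation.

The log-price $p$ is observed on $[-1,1]$ with mesh $1/N$. The target is $Q=\langle\nu,\nu\rangle_{[0,1]}$. As in Toscano and Recchioni (2020), windows may reach into the preceding period. Until Section \ref{noise} we put $n=N$ and
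\[
y_i=n\big[p(i/n)-p((i-1)/n)\big]^2,\qquad -n<i\le n.
\]
We assume $n\ge2^{12}$ throughout, and call $((i-1)/n,i/n]$ the $i$-th \emph{step}.

\begin{definition}[Forecast with a data-driven window]\label{forecast}
Let $\lambda_k=1+\log(\sqrt n/k)$. Let $\K$ be the set of powers of two with $\max(64,\lambda_k)\le k\le\sqrt n$, and let $K=\max\K$. Given a constant $\Gamma\ge1$, define for $k\in\K$
\[
\hat\nu_i(k)=\frac1k\sum_{l=i-k}^{i-1}y_l,\qquad t_k=\Gamma\sqrt{\frac{\lambda_k}{k}},\qquad v_k=\frac{64\,t_k}{k}.
\]
Set $f_i=0$ for $i\le-n+K$. For larger $i$, let $k_i$ be the smallest $k\in\K$ with $|\hat\nu_i(k)-f_{i-1}|>3t_k$, and set
\[
f_i=\Pi\Big(f_{i-1}+v_{k_i}\operatorname{sign}\big(\hat\nu_i(k_i)-f_{i-1}\big)\Big),
\]
where $\Pi$ is the projection onto $[0,\Gamma/8]$. If there is no such $k$, set $f_i=f_{i-1}$.
\end{definition}

\begin{definition}[Delay-loss estimator]\label{estimator}
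\[
\hQ=\sum_{i=1}^n\Big[(y_i-f_{i-1})^2-(y_i-f_i)^2\Big].
\]
\end{definition}

The forecast follows the shortest window that contradicts it, at a speed suited to that window. Selecting windows by such comparisons goes back to Lepski's method (Lepski et al., 1997), which Mercurio and Spokoiny (2004) applied to spot volatility. The scale-dependent logarithm in $t_k$ follows D\"umbgen and Spokoiny (2001). With the naive forecast $f_i=y_{i-1}$, Definition \ref{estimator} gives a difference of realized variances at two lags, in the manner of Zhang et al.\ (2005).

\section{Outline of the paper}

Section \ref{prelim} states the model and an exact formula for the error of $\hQ$. The formula holds for any forecast, so windows can be chosen from past data without a bias correction.

Section \ref{results} contains the main results. Theorem \ref{oracle} bounds the risk, in finite samples, by the cost of the best partition of each path into windows. Theorem \ref{profile} shows that this is optimal up to a logarithm for every deterministic bound on the vol-of-vol measure, including singular ones. Theorem \ref{minimax} gives the minimax rates under integral constraints. It shows that the rate $N^{-1/4}$ is attainable exactly when the constraint is as strong as a bound on $\int\xi^{3/2}\sqrt{\log(e+\xi)}\,dt$. Theorem \ref{poly} shows that deterministic windows are not enough. Theorem \ref{noisy} treats microstructure noise.

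Section \ref{concl} concludes, and Appendix A contains the proofs.

\section{Preliminary results}\label{prelim}

\begin{assumption}[Data-generating process]\label{A1}
On a filtered probability space, for $t\in[-1,1]$,
\[
dp(t)=\mu(t)\,dt+\sqrt{\nu(t)}\,dW(t),\qquad d\nu(t)=b(t)\,dt+dM(t).
\]
Here $W$ is a Brownian motion, $M$ is a continuous local martingale, and $\mu$ and $b$ are progressively measurable. For a known constant $L\ge2$, we have $0\le\nu\le L$, $|\mu|\le L$ and $|b|\le L$.
\end{assumption}

The dependence between $M$ and $W$ is arbitrary, and $\nu$ may reach zero. We write $A(J)=\langle\nu,\nu\rangle_J$ for an interval $J$. The random measure $A$ need not have a density. When it has one, we denote it by $\xi$.

The PSRV cannot itself supply the value of $\xi$ needed in \eqref{rule}. In the overlapping regime, Theorem 1 of Toscano and Recchioni (2020) shows that its mean per unit of time is $4\nu^2/(NW^2)$ to leading order. With the window \eqref{rule}, this returns whatever value of $\xi$ was inserted. The next two lemmas show that the delay loss does not have this problem.

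\begin{lemma}\label{measure}
Let Assumption \ref{A1} hold. Then $y_i=\nu((i-1)/n)+\beta_i+\varepsilon_i$, where, for a constant $C=C(L)$,
\[
|\beta_i|\le Cn^{-1/2},\qquad E[\varepsilon_i\mid\F_{(i-1)/n}]=0,\qquad E\big[e^{|\varepsilon_i|/C}\mid\F_{(i-1)/n}\big]\le2 .
\]
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{lemma}\label{identity}
Let Assumption \ref{A1} hold. In Definition \ref{estimator}, let $f_i$ be any bounded $\F_{(i-1)/n}$-measurable variables, and put $e(t)=\nu(t)-f_i$ on step $i$. Then
\begin{equation}\label{id}
\hQ-Q=2\int_0^1e\,d\nu+2\sum_{i=1}^n(f_i-f_{i-1})(\beta_i+\varepsilon_i)+e(0)^2-e(1)^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
Only the drifts and the two endpoints contribute to the bias. The variances of the martingale terms are controlled by $\int e^2dA$ and $\sum(f_i-f_{i-1})^2$. The second quantity is the PSRV of the forecast. We therefore need a forecast that is close to $\nu$ where $\nu$ moves, and whose own PSRV is small.
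\end{remark}

\section{Analytic results}\label{results}

\subsection{An oracle inequality}

An estimator that splits the sample into windows $J$ makes two errors on each of them. A squared increment of $\nu$ differs from $A(J)$ by an amount of order $A(J)$. The measurement of $\nu$ has variance of order $1/(n|J|)$. We attach a logarithmic penalty to windows shorter than $n^{-1/2}$, and define
\begin{equation}\label{R}
\varpi_n(\ell)=\frac{1+\log_+\!\big(1/(\ell\sqrt n)\big)}{n\ell},\qquad
R_n=\inf_{\mathcal J}\sum_{J\in\mathcal J}\Big[A(J)^2+\varpi_n(|J|)^2\Big].
\end{equation}
The infimum runs over all finite partitions of $[-1,1]$ into intervals. It is taken path by path, so the partition may depend on the whole latent trajectory.

\begin{theorem}\label{oracle}
There is $\Gamma_0=\Gamma_0(L)$ with the following property. For $\Gamma\ge\Gamma_0$ there is $C=C(L,\Gamma)$ such that, under Assumption \ref{A1} and for all $n\ge2^{12}$,
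\[
E\big[(\hQ-Q)^2\big]\le C\big(n^{-1/2}+E[R_n]\big).
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

From now on, $\Gamma\ge\Gamma_0$ is fixed.

\begin{remark}
Suppose that $\xi$ is nearly constant on each window, and ignore the logarithm. The two terms in \eqref{R} then balance at $|J|=(n\xi)^{-1/2}$. This is the rule \eqref{rule}, apart from the factor $2\nu$, which enters our bounds only through the constants. The estimator achieves this balance without estimating $\xi(t)$.
\end{remark}

\subsection{Optimality for a given vol-of-vol profile}

Let $a$ be a finite atomless measure on $[0,1]$ with total mass $\|a\|>0$. Let $\C(a)$ be the class of models in Assumption \ref{A1} for which, almost surely, $A\le a$ on $[0,1]$ and $A\le L\,dt$ on $[-1,0]$.

Starting from $0$, cut $[0,1]$ into consecutive intervals $J_1,\dots,J_m$. End each one as soon as
\begin{equation}\label{balance}
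a(J)\,n|J|=1 .
\end{equation}
The last interval may have $a(J)n|J|<1$. Equation \eqref{balance} is a form of \eqref{rule} that makes sense without a density. Define
\[
r_n(a)=\Big(\sum_{j=1}^m a(J_j)^2\Big)^{1/2}.
\]
Below, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $\inf_T$ runs over all estimators based on the observed prices.

\begin{theorem}\label{profile}
For $n\ge\max(2^{12},2/\|a\|)$,
\[
c\,r_n(a)\le\inf_T\sup_{\C(a)}\|T-Q\|_2\le\sup_{\C(a)}\|\hQ-Q\|_2\le C(\log n)\,r_n(a),
\]
where $c,C>0$ depend only on $L$, $\Gamma$ and $\|a\|$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
Suppose that $a([t-\ell,t+\ell])\asymp\ell^D$ for $t$ in the support of $a$ and $\ell\le1$, where $0<D\le1$. Put $\ell_n=n^{-1/(1+D)}$. Every $J_j$ has mass $O(\ell_n^D)$, and all but the last have length at least $c\ell_n$. Covering the support shows that $m=O(\ell_n^{-D})$. Hence $r_n(a)\asymp n^{-D/(2+2D)}$. The classical rate is the case $D=1$.
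\end{remark}

\subsection{Minimax rates}

Let $\Psi$ be convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(u)>0$ for $u>0$. Let $\C(\Psi)$ be the class of models in Assumption \ref{A1} with $dA=\xi\,dt$ and $\int_{-1}^1\Psi(\xi(t))\,dt\le1$ almost surely. Put
\[
\mathcal M_n(\Psi)=\inf_T\sup_{\C(\Psi)}\|T-Q\|_2 .
\]

\begin{theorem}\label{minimax}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{orlicz}
\liminf_{u\to\infty}\frac{\Psi(u)}{u^{3/2}\sqrt{\log u}}>0,
\end{equation}
then $\mathcal M_n(\Psi)\asymp n^{-1/4}$. If \eqref{orlicz} fails, then $\limsup_n n^{1/4}\mathcal M_n(\Psi)=\infty$.
\item[(ii)] For $\Psi(u)=u^q$,
\[
\mathcal M_n(\Psi)\asymp
\begin{cases}
n^{-1/4},& q>3/2,\\[2pt]
\big(\log n/n\big)^{(q-1)/(2q-1)},&1\le q\le3/2.
\end{cases}
\]
\end{enumerate}
All the upper bounds are attained by $\hQ$, which does not depend on $\Psi$. The lower bounds already hold over models with $\mu=b=0$ and $\nu$ independent of $W$.
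\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
Inserting \eqref{rule} into the cost of a partition suggests that a bound on $\int\xi^{3/2}dt$ should suffice for the rate $n^{-1/4}$. It does not. The variance can make a short excursion at an unknown time and then return to its previous level. The search for this excursion costs a logarithm. In particular, the logarithmic penalty in \eqref{R} cannot be dropped.
\end{remark}

\subsection{The case of deterministic windows}

With deterministic tuning parameters, the PSRV is a polynomial of degree four in the returns, whether or not its windows overlap. The same is true of the bias-corrected estimators of Vetter (2015) and A\"it-Sahalia and Jacod (2014), and of the Fourier estimator of Toscano et al.\ (2022).

\begin{theorem}\label{poly}
Let $\Psi(u)=u^q$ with $1<q<2$. There is $c>0$ such that, for all large $n$, every polynomial $T$ of degree at most four in the returns, with deterministic coefficients, satisfies
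\[
\sup_{\C(\Psi)}\|T-Q\|_2\ge c\,n^{-2(q-1)/(5q-2)} .
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
This rate is slower than the minimax rate by a power of $n$ for every $q\in(1,2)$. At $q=3/2$, the exponents are $2/11$ and $1/4$. The coefficients of $T$ may depend on time, on $n$ and on $q$. Cai and Low (2005) found a similar failure of quadratic estimators in the Gaussian sequence model.
\end{remark}

\subsection{The impact of noise}\label{noise}

\begin{assumption}[Noisy observations]\label{A2}
The observed log-price is $\tilde p(j/N)=p(j/N)+\eta_j$. The $\eta_j$ are i.i.d., centered and independent of $\F_1$, and $E e^{u\eta_j}\le e^{Lu^2}$ for all real $u$. To avoid rounding, $N$ is a perfect square.
\end{assumption}

Now put $n=\sqrt N$, so that step $i$ contains $n$ noisy returns $\tilde r_{i,1},\dots,\tilde r_{i,n}$. Following the pre-averaging method of Jacod et al.\ (2009), redefine
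\begin{equation}\label{pre}
y_i=\Big(\sum_{l=1}^n g_l\,\tilde r_{i,l}\Big)^2,\qquad g_l\propto\min(l-1,n-l),\qquad\sum_{l=1}^n g_l^2=N .
\end{equation}
Definitions \ref{forecast} and \ref{estimator} are unchanged. The noise adds a constant to the mean of $y_i$. This constant does not affect quadratic variation and need not be estimated.

\begin{theorem}\label{noisy}
Let Assumption \ref{A2} hold, with $n=\sqrt N$ and $y_i$ as in \eqref{pre}. Then Theorem \ref{oracle} and the upper bounds in Theorems \ref{profile} and \ref{minimax} remain valid. The lower bounds in Theorems \ref{profile} and \ref{minimax} remain valid when the noise is standard normal. In particular, for $\Psi(u)=u^q$, the minimax rate over models and noise laws is $N^{-1/8}$ if $q>3/2$, and $(\log N/\sqrt N)^{(q-1)/(2q-1)}$ if $1\le q\le3/2$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\section{Conclusions}\label{concl}

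For continuous semimartingales with bounded variance and drifts, the local window rule of Toscano and Recchioni (2020) has a form that requires no model for the vol-of-vol. This form determines the attainable accuracy for every profile, up to a logarithm. An explicit estimator reaches that accuracy without knowing the profile, and it is minimax over the $L^q$ classes for all $q\ge1$, with or without noise. For $1<q<2$ and noise-free prices, the usual estimators with deterministic windows are not minimax.

Our results concern rates and finite-sample risk bounds. We have not proved a central limit theorem for $\hQ$, optimized its constants or allowed for jumps.

\section*{References}
\begin{description}\small\itemsep0pt
\item A\"it-Sahalia, Y. and Jacod, J. (2014). \emph{High-Frequency Financial Econometrics}. Princeton University Press.
\item Barndorff-Nielsen, O. E. and Veraart, A. E. D. (2009). Stochastic volatility of volatility in continuous time. CREATES Research Paper 2009-25.
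\item Bollerslev, T., Tauchen, G. and Zhou, H. (2009). Expected stock returns and variance risk premia. \emph{Review of Financial Studies} 22.
\item Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Annals of Statistics} 33.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.
\item Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Processes and their Applications} 97.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119.
\item Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. \emph{Annals of Statistics} 25.
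\item Li, Y., Liu, G. and Zhang, Z. (2022). Volatility of volatility: estimation and tests based on noisy high frequency data with jumps. \emph{Journal of Econometrics} 229.
\item Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.
\item Mercurio, D. and Spokoiny, V. (2004). Statistical inference for time-inhomogeneous volatility models. \emph{Annals of Statistics} 32.
\item Mykland, P. A. and Zhang, L. (2017). Assessment of uncertainty in high frequency data: the observed asymptotic variance. \emph{Econometrica} 85.
\item Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics} 39.
\item Toscano, G., Livieri, G., Mancino, M. E. and Marmi, S. (2022). Volatility of volatility estimation: central limit theorems for the Fourier transform estimator and empirical study of the daily time series stylized facts. arXiv:2112.14529.
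\item Toscano, G. and Recchioni, M. C. (2020). Bias-optimal vol-of-vol estimation: the role of window overlapping. arXiv:2004.04013.
\item Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli} 21.
\item Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales. \emph{Journal of the American Statistical Association} 100.
\end{description}

\appendix
\section{Proofs}

We prove Lemmas \ref{measure} and \ref{identity} and Theorems \ref{oracle}--\ref{minimax} for both observation schemes at once. Without noise, put $w=0$. With noise, put
\[
w=\operatorname{Var}(\eta_0)\sum_{l=1}^{n-1}(g_{l+1}-g_l)^2,
\]
and enlarge $\F_t$ by the noise variables observed up to time $t$. By independence, $W$ and $M$ remain martingales. Since $|g_{l+1}-g_l|\le Cn^{-1/2}$, we have $w\le CL$.

Write $S=\nu+w$. With noise, the two lemmas are to be read with $S$ in place of $\nu$. Note that $dS=d\nu$. The constants $c$ and $C$ may change from line to line, and never depend on $n$.

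\subsection*{Lemma \ref{measure}}
\begin{proof}
In both schemes, $y_i=(m_i+d_i+z_i)^2$ with
\[
m_i=\int g\sqrt\nu\,dW,\qquad d_i=\int g\mu\,dt .
\]
Here $g$ is a deterministic function supported on step $i$, with $\int g^2dt=1$. Without noise, $z_i=0$. With noise, $g_1=g_n=0$, so summation by parts expresses $z_i$ through the noise variables in the interior of the step, with coefficients $g_l-g_{l+1}$. Thus $z_i$ is centered and sub-Gaussian, has variance $w$, and is independent of $(m_i,d_i)$ and of the past.

Condition on $\F_{(i-1)/n}$. The variable $m_i$ is sub-Gaussian, because its quadratic variation is at most $L$. The Cauchy--Schwarz inequality gives $|d_i|\le Ln^{-1/2}$. Since $M$ is bounded, it is a martingale, and so
\[
E[m_i^2\mid\F_{(i-1)/n}]=\int g^2E[\nu(t)\mid\F_{(i-1)/n}]\,dt=\nu((i-1)/n)+O(1/n).
\]
Hence the conditional mean of $y_i$ is $S((i-1)/n)+O(n^{-1/2})$. Let $\varepsilon_i$ be $y_i$ minus this conditional mean. The exponential bound holds because $y_i$ is the square of a sub-Gaussian variable.
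\end{proof}

\subsection*{Lemma \ref{identity}}
\begin{proof}
Write $S_i=S(i/n)$. By Lemma \ref{measure}, the $i$-th summand of $\hQ$ equals
\[
(S_{i-1}-f_{i-1})^2-(S_{i-1}-f_i)^2+2(f_i-f_{i-1})(\beta_i+\varepsilon_i).
\]
The variable $f_i$ is known at the start of step $i$, so It\^o's formula gives
\[
(S_{i-1}-f_i)^2=(S_i-f_i)^2-A(\text{step }i)-2\int_{\text{step }i}e\,d\nu .
\]
Substitute and sum over $i$. The terms $(S_i-f_i)^2=e(i/n)^2$ telescope.
\end{proof}

\subsection*{Theorem \ref{oracle}}
\begin{proof}
Let $k_*=\min\K$. For consecutive elements of $\K$,
\begin{equation}\label{ratio}
2\le t_{k/2}^2/t_k^2\le4 .
\end{equation}
Also, $v_k\le t_k$, and $v_k$ decreases with $k$. Either $k_*=64$, or $k_*/2<\lambda_{k_*/2}\le2\lambda_{k_*}$. In both cases $t_{k_*}\ge\Gamma/8$. We take $\Gamma_0\ge8(L+w)$ for every admissible $w$, so that both $S$ and $f$ take values in $[0,\Gamma/8]$.

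\medskip\noindent\textbf{I) A deterministic tracking bound.}
Fix $i\ge0$, $k\in\K$ and $z\in[0,\Gamma/8]$. Suppose that
\begin{equation}\label{hyp}
|\hat\nu_j(k')-z|\le2t_{k'}\qquad\text{for all }i-k<j\le i\text{ and all }k'\in\K,\ k'\le k .
\end{equation}
We claim that
\begin{equation}\label{track}
|f_i-z|\le6t_k,\qquad|f_i-f_{i-1}|\le Ct_k/k .
\end{equation}
Put $u_j=|f_j-z|$, and set $k_j=\infty$ if no window is selected. For $i-k<j\le i$, condition \eqref{hyp} has three consequences.
\begin{enumerate}
\item[(a)] If $k_j\le k$, then $u_{j-1}>t_{k_j}\ge v_{k_j}$, and the forecast moves towards $z$. Hence $u_j=u_{j-1}-v_{k_j}$.
\item[(b)] If $u_{j-1}>5t_{k'}$ for some $k'\le k$, then $k_j\le k'$. Hence $u_j\le u_{j-1}-v_{k'}$.
\item[(c)] If $k_j>k$, then $u_{j-1}\le5t_k$. Hence $u_j\le5t_k+v_k\le6t_k$.
\end{enumerate}
Initially $u_{i-k}\le t_{k_*}$. By (b) and \eqref{ratio}, passing from $u\le5t_{k'/2}$ to $u\le5t_{k'}$ takes at most $\lceil5k'/64\rceil\le k'/8$ steps. Summing over $k'\le k$, the level $5t_k$ is reached within $k/4$ steps. By (a) and (c), $u$ then stays below $6t_k$. Thus $u_{i-1}$ and $u_i$ are at most $6t_k$.

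If $k_i>k$, the last move is at most $v_k$. Otherwise, (a) gives $t_{k_i}<6t_k$, and then \eqref{ratio} gives $k_i\ge k/32$. In both cases \eqref{track} holds.

\medskip\noindent\textbf{II) Reduction to active groups.}
For $k\in\K$ and $l=0,\dots,\lceil n/k\rceil$, the \emph{group} $I=(k,l)$ consists of the steps $i\le n$ with $k(l-1)<i\le kl$. Put
\[
I^*=\big[k(l-3)/n,\ \min(kl,n)/n\big].
\]
Call $I$ \emph{quiet} if $k<K$ and the following two conditions hold.
\begin{enumerate}
\item[(Q1)] The oscillation of $\nu$ on $I^*$ is at most $t_k$.
\item[(Q2)] For every $k'\in\K$ with $k'\le k$, every average of $\beta_j+\varepsilon_j$ over $k'$ consecutive steps in $I^*$ is at most $t_{k'}$ in absolute value.
\end{enumerate}
Otherwise, call $I$ \emph{active}. If a step $i\ge0$ lies in a quiet group, then \eqref{hyp} holds with $z$ equal to the value of $S$ at the left end of $I^*$.

For $0\le i\le n$, let $k(i)$ be the smallest scale at which the group containing $i$ is active. It exists, since all groups of scale $K$ are active. We have
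\begin{equation}\label{local}
\sup_{t\in\text{step }i}|e(t)|\le Ct_{k(i)},\qquad|f_i-f_{i-1}|\le Ct_{k(i)}/k(i).
\end{equation}
If $k(i)=k_*$, this is immediate. Otherwise, it follows from \eqref{track} and (Q1) at scale $k(i)/2$.

Define
\[
\phi_k(x)=\min\big(t_k^2x,\ x^3/t_k^2\big),\qquad
U=\sum_{I\text{ active}}t_k^4,\qquad
V=\sum_{\text{all }I}\phi_k\big(A(I^*)\big),
\]
where $k$ denotes the scale of $I$. For $x\ge0$, we have $t_k^2x\le\phi_k(x)+t_k^4$. Also, $k/n\le1/k\le t_k^2$. Summing \eqref{local} over steps therefore gives
\[
\int_0^1e^2dA\le C(U+V),\qquad
\sum_{i=1}^n(f_i-f_{i-1})^2+\int_0^1e^2dt+e(0)^4+e(1)^4\le CU .
\]
In \eqref{id}, apply the isometry to the terms involving $M$ and $\varepsilon_i$. Apply the Cauchy--Schwarz inequality to those involving $b$ and $\beta_i$, noting that $\sum\beta_i^2\le C$. We obtain
\begin{equation}\label{UV}
E\big[(\hQ-Q)^2\big]\le C\,E[U+V].
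\end{equation}

\medskip\noindent\textbf{III) The probability that a group is active.}
The drift of $\nu$ contributes at most $3Lk/n\le t_k/4$ to the oscillation on $I^*$, provided that $\Gamma_0\ge12L$. If (Q1) fails, $M$ therefore moves by more than $t_k/4$ from its value at the left end of $I^*$. Stop $M$ when its quadratic variation on $I^*$ reaches $t_k^2$. The Burkholder--Davis--Gundy inequality with exponent six gives
\begin{align*}
P(\text{(Q1) fails})
&\le P\big(A(I^*)\ge t_k^2\big)+Ct_k^{-6}E\big[(A(I^*)\wedge t_k^2)^3\big]\\
&\le Ct_k^{-4}E\big[\phi_k(A(I^*))\big].
\end{align*}

For (Q2), a large $\Gamma_0$ ensures that $|\beta_j|\le t_{k'}/2$. Lemma \ref{measure} and the maximal inequality for exponential supermartingales give, for any starting index $j_0$,
\[
P\Big(\max_{j\le2k'}\Big|\sum_{s=1}^j\varepsilon_{j_0+s}\Big|>x\Big)\le2\exp\big(-c\min(x^2/k',x)\big).
\]
Here the sums are truncated at step $n$, and $c$ depends only on $L$. Take $x=k't_{k'}/4$. Since $k'\ge\lambda_{k'}$, the right side is at most $2e^{-5\lambda_{k'}}\le2(k'/\sqrt n)^5$ when $\Gamma_0$ is large.

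Each window of $k'$ steps in $I^*$ lies in one of at most $3k/k'$ stretches of length $2k'$. Its sum is a difference of two partial sums of that stretch. A union bound over stretches and over $k'\le k$ yields
\[
P(\text{(Q2) fails})\le C(k/\sqrt n)^5 .
\]
There are at most $3n/k$ groups of scale $k$. The groups of scale $K$ contribute $O(n^{-1/2})$ to $U$. Hence
\begin{equation}\label{EU}
E[U]\le CE[V]+Cn^{-1/2}+Cn^{-3/2}\sum_{k\in\K}k^2\lambda_k^2\le CE[V]+Cn^{-1/2}.
\end{equation}

\medskip\noindent\textbf{IV) Comparison with an arbitrary partition.}
We show that $V\le CR_n$ on every path. Fix a partition $\mathcal J$. At scale $k$, call $J\in\mathcal J$ \emph{short} if $|J|\le k/n$, and \emph{long} otherwise. Let $E_k$ be the union of the short intervals.

Each $I^*$ meets at most five long intervals. Since $\phi_k$ is increasing and $\phi_k(6x)\le6^3\phi_k(x)$,
\[
\phi_k(A(I^*))\le C\,t_k^2A(I^*\cap E_k)+C\sum_{J\text{ long}}\phi_k\big(A(I^*\cap J)\big).
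\]
At a given scale, every point other than an endpoint lies in at most three intervals $I^*$. Moreover, $\phi_k(x)/x$ is nondecreasing. Summing over groups and scales gives
\[
V\le C\sum_{J\in\mathcal J}\Big[A(J)\sum_{k\in\K,\ k\ge n|J|}t_k^2+\sum_{k\in\K}\phi_k(A(J))\Big].
\]
By \eqref{ratio} and the identity $t_k^2=\Gamma^2\varpi_n(k/n)$, the first inner sum is at most $2\Gamma^2\varpi_n(|J|)$. Again by \eqref{ratio},
\[
\sum_k\phi_k(x)=\sum_{t_k^2\le x}t_k^2x+\sum_{t_k^2>x}x^3/t_k^2\le4x^2 .
\]
Thus $V\le C\sum_J[A(J)^2+\varpi_n(|J|)^2]$. Take the infimum over $\mathcal J$, and combine the result with \eqref{UV} and \eqref{EU}.
\end{proof}

\subsection*{Two lemmas for the lower bounds}

In the lower bounds, $\mu=b=0$, and $\nu$ is independent of $W$ and takes values in $[1/2,3/2]$. The noise, if present, is standard normal. We reveal its values at the endpoints of all steps, which can only help an estimator.

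Subtract these values from the returns. Given the path $\nu$, the return vectors of different steps are then independent centered Gaussian vectors. Denote their laws by $G_i(\nu)$, and write $H$ for the Hellinger distance. The next lemma uses a Gaussian comparison of the kind found in Rei\ss{} (2011).

\begin{lemma}\label{info}
Let $\nu$ and $\nu'$ be paths with values in $[1/2,3/2]$. Then
\[
H^2\big(G_i(\nu),G_i(\nu')\big)\le C\sup_{\text{step }i}|\nu-\nu'|^2,\qquad
1+\chi^2\big(G_i(\nu)\,\|\,G_i(1)\big)\le\exp\Big(C\sup_{\text{step }i}|\nu-1|^2\Big).
\]
\end{lemma}
\begin{proof}
Put $\delta=1/N$. The covariance matrix is $\Sigma(\nu)=D(\nu)+\Lambda$. Here $D(\nu)$ is diagonal, and its entries are the integrals of $\nu$ over the sampling intervals. Without noise, the dimension is one and $\Lambda=0$. With noise, $\Lambda$ is the Laplacian of a path with $n$ vertices. Its eigenvalues are $4\sin^2(\pi l/2n)\ge4l^2\delta$, for $0\le l<n$.

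In both cases $\Sigma(\nu')\ge\Sigma_0:=(\delta/2)\mathrm{Id}+\Lambda$, and $\|\Sigma_0^{-1}\|_F^2\le C\delta^{-2}$ in the Frobenius norm. Put $D=D(\nu)-D(\nu')$. Let $x_l$ be the eigenvalues of $\Sigma(\nu')^{-1/2}D\,\Sigma(\nu')^{-1/2}$. Then
\[
\sum_lx_l^2\le\big\|\Sigma_0^{-1/2}D\,\Sigma_0^{-1/2}\big\|_F^2
=\sum_{l,m}D_{ll}D_{mm}(\Sigma_0^{-1})_{lm}^2\le C\sup_{\text{step }i}|\nu-\nu'|^2 .
\]
Since $1+x_l\in[1/3,3]$, the squared Hellinger distance is at most $C\sum x_l^2$. When $\nu'=1$, we have $|x_l|\le1/2$. In that case $1+\chi^2=\prod_l(1-x_l^2)^{-1/2}\le\exp(\sum_lx_l^2)$.
\end{proof}

We next construct bursts that leave no lasting trace. Let $B$ be a Brownian motion independent of $W$. Let $\tau$ be the minimum of three times: the time $1$, the first time at which $|B|=1$, and the first zero of $B$ after time $1/2$. The event
\[
\mathcal E=\{\tau<1,\ B_\tau=0\}
\]
has a probability $\pi_0>0$. Both $\tau$ and $\mathcal E$ are invariant under $B\mapsto-B$.

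Fix an integer $k\le n$ and a number $s\in(0,1/4]$. Choose $m=\lfloor n/k\rfloor$ disjoint \emph{slots} of $k$ consecutive steps in $[0,1]$. For the slot starting at $u_j$, define
\begin{equation}\label{burst}
\nu(t)=1+\sqrt s\,B\Big(\frac{n(t-u_j)_+}{k}\wedge\tau\Big).
\end{equation}
This is a martingale with $\int\Psi(\xi)\,dt\le(k/n)\Psi(sn/k)$. On $\mathcal E$, we have $Q=s\tau\ge s/2$, while $\nu=1$ outside the slot.

\begin{lemma}\label{hidden}
There are constants $c_0,c>0$ such that $\mathcal M_n(\Psi)\ge cs$ whenever
\[
(k/n)\Psi(sn/k)\le1\qquad\text{and}\qquad ks\le c_0\log\lfloor n/k\rfloor .
\]
\end{lemma}
\begin{proof}
We use the mixture method for a signal at an unknown location; see Ingster and Suslina (2003). Let $P_0$ be the law of the data when $\nu\equiv1$. Let $P_j$ be their law under \eqref{burst}, conditional on $\mathcal E$.

The ratio $dP_j/dP_0$ depends only on the data in slot $j$. Under $P_0$, these ratios are therefore independent, with mean one. By Lemma \ref{info} and Jensen's inequality, their second moments are at most $e^{Cks}$. For $\bar P=m^{-1}\sum_jP_j$ and $c_0$ small, it follows that
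\[
\chi^2(\bar P\,\|\,P_0)\le e^{Cks}/m\le1 .
\]
The total variation distance is thus at most $1/2$. Any estimator $T$ then satisfies
\[
P_0(T\ge s/4)+\bar P(T<s/4)\ge1/2 .
\]
Hence $|T-Q|\ge s/4$ has probability at least $\pi_0/4$, either under $\nu\equiv1$ or under one of the models \eqref{burst}. All these models belong to $\C(\Psi)$.
\end{proof}

\subsection*{Theorem \ref{profile}}
\begin{proof}
Write $a_j=a(J_j)$ and $r=r_n(a)$. We have $m\ge2$, since $n\|a\|>1$. By \eqref{balance}, $\sum_{j<m}1/a_j\le n$. The Cauchy--Schwarz inequality gives $m-1\le\sqrt{n\|a\|}$, and then
\begin{equation}\label{floor}
r^2\ge\|a\|^2/m\ge c\,n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{I) Upper bound.}
Split $[-1,0]$ into $\lceil\sqrt n\rceil$ equal intervals, at a cost $O(n^{-1/2})$ in \eqref{R}. On $[0,1]$, use the intervals $J_j$, with the last two merged. For $j<m$, we have $n|J_j|=1/a_j\ge1/\|a\|$, so $\varpi_n(|J_j|)\le C(\log n)a_j$. Merging can only reduce $\varpi_n$, and at most doubles the sum of the squared masses. Thus
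\[
R_n\le Cn^{-1/2}+C(\log n)^2r^2 .
\]
Theorem \ref{oracle} and \eqref{floor} give the upper bound.

\medskip\noindent\textbf{II) Lower bound.}
Put $\kappa=\min(1,10^{-3}/\|a\|)$ and $\theta_j=\epsilon a_j/r$, where $\epsilon\in(0,1/2)$ will be a small constant. Then $\sum\theta_j^2=\epsilon^2$. Define two measures by $a^0=\kappa a$ and $a^1=(1-\theta_j)^2\kappa a$ on $J_j$. Their total masses differ by at least
\[
\kappa\sum_j\theta_ja_j=\kappa\epsilon r .
\]
For $\iota=0,1$, let $X^\iota(t)=1+B(a^\iota([0,t]))$ for $t\ge0$, and $X^\iota(t)=1$ for $t<0$. Let $\nu^\iota$ be $X^\iota$ stopped when it reaches $1/2$ or $3/2$. Both models belong to $\C(a)$. By Doob's inequality, stopping occurs with probability less than $0.01$. When it does not occur, $Q=\|a^\iota\|$.

To compare the laws of the data, replace $\nu^\iota$ by $X^\iota$ truncated to $[1/2,3/2]$. This changes each law by less than $0.01$ in total variation. On each $J_j$ with $a_j>0$, decompose $X^\iota$ into its interpolation between the endpoints, linear in the clock $a$, and an independent Brownian bridge. Passing from $X^0$ to $X^1$ multiplies both the increment and the bridge by $1-\theta_j$. We make these two changes in turn.

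The increments are independent Gaussian variables. Changing their scales costs at most $C\sum\theta_j^2=C\epsilon^2$ in squared Hellinger distance, and the same bound holds for the data.

To change the bridges, keep the increments fixed and use the same bridges in both models. Truncation is $1$-Lipschitz. The expected squared supremum of the bridge on $J_j$ is at most $C\kappa a_j$, and $J_j$ meets at most $n|J_j|+2$ steps. By Lemma \ref{info} and the convexity of $H^2$, the cost is at most
\[
C\sum_j\theta_j^2\,\kappa a_j\,(n|J_j|+2)\le C\epsilon^2 .
\]

For small $\epsilon$, the laws of the data under $\nu^0$ and $\nu^1$ are therefore within $1/2$ in total variation. Hence any estimator has an error of at least $\kappa\epsilon r/2$ with probability at least $1/5$ in one of the two models.
\end{proof}

\subsection*{Theorem \ref{minimax}}
\begin{proof}
Write $\rho_n=(\log n/n)^{(q-1)/(2q-1)}$.

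\medskip\noindent\textbf{I) Upper bounds.}
Extend $\xi$ by zero after time $1$. Starting at $-1$, form consecutive intervals $J$. End each one as soon as $A(J)=\varpi_n(|J|)$ or $|J|=n^{-1/2}$. Finitely many of them cover $[-1,1]$, because $A$ is finite. Cut the last one at time $1$ and merge it with its predecessor. This gives
\[
R_n\le C\sum_J\varpi_n(|J|)^2,
\]
where the sum is over the intervals before cutting and merging. Those of length $n^{-1/2}$ contribute $O(n^{-1/2})$.

For any other interval, put
\[
s=A(J)=\varpi_n(|J|),\qquad\lambda=1+\log\frac1{|J|\sqrt n},\qquad u=\frac s{|J|}=\frac\lambda{n|J|^2}.
\]
Then $u\ge1$, $s^2=\lambda u/n$ and $\lambda\le1+\tfrac12\log u$. By Jensen's inequality,
\begin{equation}\label{jensen}
m_J:=\int_J\Psi(\xi)\,dt\ge s\,\Psi(u)/u,\qquad\text{while}\qquad\sum_Jm_J\le1 .
\end{equation}
Under \eqref{orlicz}, we obtain
\[
s^2\le m_J\,n^{-1/2}\,\frac{u^{3/2}\sqrt\lambda}{\Psi(u)}\le Cm_J\,n^{-1/2}.
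\]
Hence $R_n\le Cn^{-1/2}$. This includes the powers $q>3/2$.

Now let $\Psi(u)=u^q$ with $1\le q\le3/2$. By \eqref{jensen}, $s\le1$. Hence $n|J|\ge1$ and $\lambda\le C\log n$. Substituting $u=ns^2/\lambda$ into \eqref{jensen} gives
\[
m_J\ge c\,s^{2q-1}(n/\log n)^{q-1},\qquad\text{so}\qquad s^2\le C\rho_n^2\,m_J^{2/(2q-1)}\le C\rho_n^2\,m_J .
\]
Thus $R_n\le C\rho_n^2$, since $n^{-1/2}\le\rho_n^2$. In both cases, Theorem \ref{oracle} completes the upper bound.

\medskip\noindent\textbf{II) Lower bounds.}
Choose $\gamma>0$ with $\Psi(\gamma)\le1$, and take $a=\gamma\,dt$. The two models in the proof of Theorem \ref{profile} belong to $\C(\Psi)$. By \eqref{floor}, $\mathcal M_n(\Psi)\ge cn^{-1/4}$ for every $\Psi$.

For $\Psi(u)=u^q$ with $1\le q\le3/2$, take
\[
s=c_1\rho_n,\qquad k=\lceil\log n/\rho_n\rceil .
\]
For large $n$, we have $k\le n^{1/3}$ and $ks\le2c_1\log n$. Moreover,
\[
(k/n)\Psi(sn/k)=s^q(n/k)^{q-1}\le c_1^q .
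\]
For a small constant $c_1$, Lemma \ref{hidden} applies and gives $\mathcal M_n(\Psi)\ge c\rho_n$.

Finally, suppose that \eqref{orlicz} fails. Then there are sequences $u\to\infty$ and $\epsilon\to0$ with $\Psi(u)\le\epsilon u^{3/2}\sqrt{\log u}$. Enlarging $\epsilon$ if necessary, we may assume that $\epsilon\ge1/\log u$. Take
\[
n=\big\lceil(\epsilon u\log u)^2\big\rceil,\qquad
k=\Big\lfloor\frac n{\epsilon u^{3/2}\sqrt{\log u}}\Big\rfloor,\qquad
s=\frac{c_1uk}n .
\]
Along these sequences $k\to\infty$ and $s\to0$. For $c_1\le1$, eventually
\[
(k/n)\Psi(sn/k)\le1,\qquad ks\le2c_1\log u,\qquad n/k\ge u .
\]
Lemma \ref{hidden} applies when $c_1$ is small. It gives $n^{1/4}\mathcal M_n(\Psi)\ge cn^{1/4}s\ge c\,\epsilon^{-1/2}\to\infty$.
\end{proof}

\subsection*{Theorem \ref{poly}}
\begin{proof}
There is no noise here. Take
\[
k=\big\lceil n^{(3q-2)/(5q-2)}\big\rceil,\qquad s=\tfrac14(k/n)^{1-1/q}.
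\]
The model $\nu\equiv1$ and the $m=\lfloor n/k\rfloor$ models \eqref{burst} belong to $\C(\Psi)$. Let $\rho$ be the largest root mean squared error of $T$ over these models.

In all of them, the signs of the returns are independent, uniform, and independent of $\nu$ and of the absolute returns. Averaging $T$ over the signs does not increase its risk. We may therefore assume that
\[
T=\alpha_0+\sum_i\alpha_iy_i+\sum_{i,j}\alpha_{ij}y_iy_j,\qquad\alpha_{ij}=\alpha_{ji}.
\]
When $\nu\equiv1$, the $y_i$ are squares of independent standard normal variables. Write $E_0$ for expectation in this model. The fourth-order Hermite component of $T$ gives
\[
\rho^2\ge E_0(T-E_0T)^2\ge8\sum_{i,j}\alpha_{ij}^2 .
\]
Hence some slot $I$ satisfies $\sum_{i,j\in I}\alpha_{ij}^2\le\rho^2/(8m)$.

Consider the model \eqref{burst} for this slot. Let $h_i$ be the average of $\nu-1$ over step $i$. On $\mathcal E$, we have $|h_i|\le\sqrt s$, and $h_i=0$ outside $I$. Given $\nu$, the $y_i$ are independent, with means $1+h_i$ and variances $2(1+h_i)^2$. Terms linear in $h$ have mean zero given $\mathcal E$, by the symmetry $B\mapsto-B$. Therefore
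\[
\big|E[T\mid\mathcal E]-E_0T\big|
=\Big|E\Big[\sum_{i,j\in I}\alpha_{ij}h_ih_j+2\sum_{i\in I}\alpha_{ii}h_i^2\ \Big|\ \mathcal E\Big]\Big|
\le\frac{C\rho\,ks}{\sqrt m}.
\]
On the other hand,
\[
|E_0T|\le\rho,\qquad\big|E[T-Q\mid\mathcal E]\big|\le\rho/\sqrt{\pi_0},\qquad E[Q\mid\mathcal E]\ge s/2 .
\]
Together these give $s/2\le C\rho(1+ks/\sqrt m)$, so $\rho\ge c\min(s,\sqrt m/k)$. Both terms in the minimum are of order $n^{-2(q-1)/(5q-2)}$.
\end{proof}

\subsection*{Theorem \ref{noisy}}
\begin{proof}
The upper bounds use the observations only through Lemma \ref{measure}, which we proved for \eqref{pre} with $S=\nu+w$. The lower bounds in Theorems \ref{profile} and \ref{minimax} use them only through the conditional independence of the steps and Lemma \ref{info}. We established both for standard normal noise, which satisfies Assumption \ref{A2}. Substituting $n=\sqrt N$ gives the stated rates.
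\end{proof}

\end{document}
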